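# Detecting latent factors without recovering them in random simple graphs with power law degree distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Heaukulani, Ghahramani, James and Choi (2017) add latent clusters to a random graph with truncated BFRY weights by rescaling its odds ratios. We ask how faint this rescaling can be before it is lost, and find three different answers. Consider two symmetric clusters, unobserved weights, discount parameter $\alpha$, and a truncation level high enough that hubs are almost always linked. For a suitably normalized signal strength $\lambda$, the hubs can be classified better than chance above $\lambda_c=\sin(\pi\alpha/2)/(\pi\alpha/2)$, and not below it. Clusters can be distinguished from independent noise in the odds ratios already at $\lambda\asymp(\log n)^{-1/4}$. The presence of a rescaling can be detected earlier still, at $\lambda\asymp(\log n)^{-1/2}$. In both testing problems we compute the exact limiting error of the best test. The coincidence of detection and recovery thresholds, familiar from blockmodels with two clusters, therefore fails here by an unbounded factor.

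## 1. Introduction

A blockmodel explains the links in a network by a hidden partition of its nodes. Given one observed network, we may ask whether a partition is present, and we may ask what the partition is. For the classical model with two symmetric clusters, the two questions become answerable at the same signal strength, the *Kesten–Stigum threshold* (Mossel et al., 2015; 2018; Massoulié, 2014). In that setting, a reliable test for clusters is evidence that clusters can be found.

Lee et al. (2017) proposed a blockmodel for networks with degree exponent in $(1,2)$. Its node weights are truncated versions of variables with infinite mean, and its clusters multiply the *odds* of a link. Their analysis concerns the degree distribution, and they left inference on the clusters to future work. Here we determine when such inference is possible.

The two features of the construction interact. Two hubs are almost always linked, whatever their clusters, so their link says little. The informative pairs are those with odds of order one. Such pairs occur on about $\log n$ scales of weight, and every scale turns out to be equally informative. A test can add up evidence across scales, but this pooling does not lower the threshold for classifying nodes.

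We prove three sharp results that express this effect. All of them treat the weights as unobserved, which matters because the error in estimating a weight can be much larger than the effect of the clusters.

## 2. Simple graphs with scaled odds ratios

Fix a discount parameter $\alpha\in(0,1)$ and a truncation level $C_n=n^\beta$. Let $W_1,\dots,W_n$ be i.i.d. with the truncated Bertoin–Fujita–Roynette–Yor (BFRY) density

$$f_n(w)=z_n^{-1}w^{-\alpha-1}(1-e^{-w})\mathbf 1\{0<w\le C_n\}.$$

Put $L=\sum_iW_i$ and $U_i=W_i/\sqrt L$. Given the weights and scaling variables $A_{ij}$, the edges $X_{ij}\in\{0,1\}$, $i<j$, are independent with odds $A_{ij}U_iU_j$. For $\varepsilon=\varepsilon_n>0$, we compare three instances of this construction (Lee et al., 2017, Sec. 5).

- Under $\mathbb P_0$, $A_{ij}=1$. This is the generalized random graph of Britton et al. (2006).
- Under $\mathbb P_1$, the $A_{ij}$ are i.i.d. and uniform on $\{e^{-\varepsilon},e^{\varepsilon}\}$.
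- Under $\mathbb P_2$, $A_{ij}=e^{\varepsilon Z_iZ_j}$, where the labels $Z_i$ are i.i.d. uniform signs.

In each case $A$ is independent of $W$. The edges of any fixed forest have the same joint law under $\mathbb P_1$ and $\mathbb P_2$, so $\mathbb P_1$ keeps the variability of the blockmodel and discards its clusters.

We assume throughout that

$$\frac1{1+\alpha}<\beta<\frac1\alpha .\tag{1}$$

The upper bound is required by Lee et al. The lower bound says that the largest odds diverge. The range contains their default $\beta=1$ for every $\alpha$, and their fitted values for three of their four datasets.

With $\ell=\mathbb E L\asymp nC_n^{1-\alpha}$, define

$$\kappa=\frac{n}{z_n\ell^{\alpha/2}},\qquad T=\log\frac{C_n}{\sqrt\ell}=\frac{\beta(1+\alpha)-1}{2}\log n+O(1),\qquad \lambda=\kappa\varepsilon^2 .$$

About $\kappa/\alpha$ nodes have $U_i>1$. We call $\lambda=\lambda_n$ the *signal strength* and assume that it is bounded.

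## 3. Three thresholds

We begin with recovery. Since $\varepsilon\to0$ and a typical node has bounded degree, only nodes of large degree can be classified. Choose any levels $w_n$ with $n^c\sqrt\ell\le w_n\le C_n$ for some $c>0$, and let $\mathcal H=\{i:w_n/2<W_i\le w_n\}$. The choice $w_n=C_n$ selects the largest hubs. The *overlap* of an estimate $\hat Z\in\{\pm1\}^n$ is

$$\operatorname{ov}(\hat Z)=\frac1{|\mathcal H|}\Big|\sum_{i\in\mathcal H}\hat Z_iZ_i\Big|,$$

taken to be zero if $\mathcal H$ is empty.

**Theorem 3.1.** *Let $\lambda_c=\sin(\pi\alpha/2)/(\pi\alpha/2)$, and suppose that $\lambda\to\lambda_\infty$. Under $\mathbb P_2$:*

1. *If $\lambda_\infty<\lambda_c$, then $\mathbb E\operatorname{ov}(\hat Z)\to0$ for every estimator, even one that is given the weights.*
2. *If $\lambda_\infty>\lambda_c$, then $\liminf\mathbb E\operatorname{ov}(\hat Z)>0$ when $\hat Z$ is drawn from the posterior given $X$ alone.*

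For testing, write $\mathrm{TV}$ for the total variation distance between laws of the graph $X$. The best test has error probabilities summing to $1-\mathrm{TV}$. Let

$$\mathcal T(s)=2\Phi(\sqrt s/2)-1,\qquad \mathcal T(\infty)=1,$$

where $\Phi$ is the standard normal distribution function.

**Theorem 3.2.** *If $\lambda^4T\to u\in[0,\infty]$, then $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\to\mathcal T(J_\alpha u)$, where*

$$J_\alpha=\frac{\pi^3}{8}\int_{\mathbb R}\left(\frac{\alpha^2/4+t^2}{\sin^2(\pi\alpha/2)+\sinh^2(\pi t)}\right)^2dt .$$

**Theorem 3.3.** *If $\lambda^2T\to u\in[0,\infty]$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_2)$ and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)$ both converge to $\mathcal T(I_\alpha u)$, where*

$$I_\alpha=\frac{\pi\alpha}{4\sin\pi\alpha}\left\{\frac{1-\alpha^2}{3}-\Big(\frac{\pi^2}{\sin^2\pi\alpha}-\frac1{\alpha^2}\Big)^{-1}\right\}>0 .$$

The proofs are in the supplementary material. Together the theorems describe four regimes.

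| Signal strength | Rescaling detectable | Clusters distinguishable from noise | Positive overlap |
|---|---|---|---|
| $\lambda\ll(\log n)^{-1/2}$ | no | no | no |
| $(\log n)^{-1/2}\ll\lambda\ll(\log n)^{-1/4}$ | yes | no | no |
| $\lambda\gg(\log n)^{-1/4}$, $\lambda_\infty<\lambda_c$ | yes | yes | no |
| $\lambda_\infty>\lambda_c$ | yes | yes | yes |

### 3.1. Why the thresholds separate

Let $x_i=\log U_i$, and define

$$\sigma(t)=\frac{e^t}{1+e^t},\quad v=\sigma(1-\sigma),\quad \chi=1-2\sigma,\quad k(t)=v(t)e^{-\alpha t/2},\quad \nu(t)=v(t)e^{-\alpha t}.$$

The beta integral gives $\int v(t)e^{-st}dt=\pi s/\sin\pi s$ for $|\operatorname{Re}s|<1$. This and Plancherel's theorem yield

$$\int k=\frac1{\lambda_c},\qquad J_\alpha=\frac14\int\Big(\int k(t)k(t+s)\,dt\Big)^2ds .\tag{2}$$

Informally, the $x_i$ have intensity $\kappa e^{-\alpha x}$ on $[-T,T]$, and an edge carries information

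$$B_{ij}=\varepsilon^2v(x_i+x_j)$$

about $Z_iZ_j$. The matrix $B$ thus resembles the operator with kernel $\lambda k(x+y)$ on an interval of length $2T$. Its norm tends to $\lambda_\infty/\lambda_c$, so $\lambda_c$ is the Kesten–Stigum threshold. It has order $T$ eigenvalues comparable to its norm, which gives $\operatorname{tr}B^4\asymp\lambda^4T$ and explains Theorem 3.2.

Theorem 3.3 has another source. Averaging over $A_{ij}$ changes the log odds from $t$ to about $t+\varepsilon^2\chi(t)/2$. The unknown weights absorb the affine part of this distortion and nothing more. The subtracted term in $I_\alpha$ is the resulting loss.

### 3.2. The role of the truncation level

In the range (1), $\kappa\asymp n^{1-\alpha(1+\beta-\alpha\beta)/2}$ decreases with $\beta$. Raising the truncation level therefore makes clusters of a given strength $\varepsilon$ harder to see.

The lower bound in (1) is needed for detection below the Kesten–Stigum threshold. If $\beta<1/(1+\alpha)$, then $B_{ij}\sim\varepsilon^2U_iU_j$ uniformly, so $\operatorname{tr}B^r\le((1+o(1))\|B\|)^r$ for all $r$. Inequality (8) below then rules out a consistent test of $\mathbb P_1$ against $\mathbb P_2$ whenever $\|B\|$ stays below a constant less than one.

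## 4. Related work

The threshold for two clusters was predicted by Decelle et al. (2011) and established by Mossel et al. (2015; 2018) and Massoulié (2014). Banerjee (2018) treated growing degrees. Mossel, Sly and Sohn (2024) showed that in general sparse blockmodels, away from critical points, detection implies weak recovery. Gaps are known when a geometry is built into the model (Abbe et al., 2021). In our setting the weights generate a geometry by themselves.

Three lines of work on heterogeneous nodes are closest to ours. Gulikers et al. (2015; 2017) locate the recovery threshold of a sparse degree-corrected model under strong tail conditions on the weights. Guionnet et al. (2022) obtain an operator norm criterion for recovery with a known, convergent noise profile. Theorem 3.1 has the form that their criterion suggests, although our profile is unobserved and has no such limit. Jin et al. (2019) find the order of the testing boundary with unknown degree parameters, assuming low rank and uniformly small link probabilities. None of these results covers the range (1). To our knowledge, the separation into three thresholds and the two limiting errors are new.

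Several of our tools are borrowed. The impossibility of recovery uses the information percolation method of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). Our estimator adapts the self-avoiding paths of Massoulié (2014) and Hopkins and Steurer (2017). Centered cycle counts come from Bubeck et al. (2016), Banerjee (2018) and Jin et al. (2019), and their comparison with the likelihood ratio follows Janson (1995). Jin et al. also adjust degree parameters to conceal an alternative. Cancelling node effects through subgraphs with equal degrees is the idea behind Graham (2017) and Feng et al. (2026).

Related effects of many scales appear in motif counts (Stegehuis et al., 2019) and in adjacency spectra with infinite-mean weights (Catanzaro et al., 2025).

## 5. Inference without the weights

This section defines the statistics that attain the three thresholds. They depend only on $X$ and the model parameters.

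### 5.1. Sorting nodes into cells

Set

$$m=\kappa e^{-\alpha T}\asymp n^{1-\alpha\beta},\qquad h=T/\lceil Tm^{1/20}\rceil,\qquad y_i=\log(W_i/\sqrt\ell).$$

Reserve the first $\lceil n/\log n\rceil$ nodes as a reference set $\mathcal R$. For $i\notin\mathcal R$, let $D_i$ count the links from $i$ to $\mathcal R$, and estimate $x_i$ by

$$\hat x_i=\Lambda^{-1}(D_i)\in[-\infty,\infty],\qquad \Lambda(x)=|\mathcal R|\,\mathbb E\,\sigma(x+y_1).$$

For $a\in h\mathbb Z\cap(-T,T]$, the *cell* $a$ is the interval $(a-h,a]$. Let $V_a$ be the set of $i\notin\mathcal R$ with $\hat x_i$ in this cell, and let $N_a=|V_a|$.

### 5.2. Paths and cycles

Fix $\gamma\in(0,1)$ and $R\ge1$. For $\gamma T+R\le\tau\le T$, the *window* at level $\tau$ consists of the *heavy* cells contained in $(\tau-R,\tau]$ and the *light* cells contained in $(-\tau,-\tau+R]$.

Fix an integer $q$ such that $h^{q+1}\le1/n$ for large $n$. For a heavy cell $a$, let $\Pi_a$ project $\mathbb R^{V_a}$ onto the orthogonal complement of the polynomials in $\hat x_i$ of degree at most $q$. For heavy $a$ and light $b$ in one window, put

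$$Y_{ab}=\varepsilon\,\Pi_a(X_{ij})_{i\in V_a,j\in V_b},\qquad Y_{ba}=Y_{ab}^\top .$$

The projection removes the effect of the light weights without requiring accurate estimates of them.

For nodes $i\in V_a$ and $j\in V_{a'}$ in distinct heavy cells, we estimate $Z_iZ_j$ using

$$G_{ij}=\sum(Y_{a_0a_1}Y_{a_1a_2}\cdots Y_{a_{r-1}a_r})_{ij}.$$

The sum runs over paths from $a$ to $a'$ through distinct cells of the window, alternately heavy and light. The length $r$ is specified in Lemma A.7.

To test for clusters, take the disjoint windows at levels $T,T-R,T-2R,\dots$ and set

$$S_{\rm cyc}=\sum_{\text{windows}}\ \sum_{a<a'\text{ heavy}}\ \sum_{b<b'\text{ light}}\operatorname{tr}(Y_{ab}Y_{ba'}Y_{a'b'}Y_{b'a}).$$

### 5.3. Switches

Let $d\sim h^{1/3}$ be a multiple of $h$. Define $\Theta_{ab}$ as the average of

$$X_{ij}X_{i'j'}(1-X_{ij'})(1-X_{i'j})-(1-X_{ij})(1-X_{i'j'})X_{ij'}X_{i'j}\tag{3}$$

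over $i\in V_a$, $i'\in V_{a+d}$, $j\in V_b$ and $j'\in V_{b+d}$. Under $\mathbb P_0$, expression (3) has mean zero whatever the weights.

Fix a smooth function $\psi\ne0$ supported in $[-R,R]$. Let $\omega$ be a smooth cutoff with values in $[0,1]$ and derivatives bounded uniformly in $n$. We take it to be supported in $[R+1,T-R-1]$ and equal to one on $[R+2,T-R-2]$. Put

$$S_{\rm sw}=\frac{\kappa h^2}{d^2}\sum_{a,b}\omega(a)\psi(a+b)\frac{\Theta_{ab}}{\bar v_{ab}},\qquad \bar v_{ab}=v(a+b+d)\sqrt{v(a+b)v(a+b+2d)} .$$

## 6. Future work

We have not treated the critical case $\lambda_\infty=\lambda_c$, the optimal overlap above it, or the computational cost of recovery. The mixed membership and latent feature models of Lee et al. are natural next cases. Our results are asymptotic and the gaps open slowly (for example, $I_{1/2}\approx0.03$), so the behavior of the tests on networks of practical size needs separate study.

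## References

Abbe, E., Baccelli, F., and Sankararaman, A. Community detection on Euclidean random graphs. *Information and Inference*, 2021.

Abbe, E. and Boix-Adserà, E. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.

Banerjee, D. Contiguity and non-reconstruction results for planted partition models: the dense case. *Electron. J. Probab.*, 2018.

Britton, T., Deijfen, M., and Martin-Löf, A. Generating simple random graphs with prescribed degree distribution. *J. Stat. Phys.*, 2006.

Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 2016.

Catanzaro, A., Hazra, R. S., and Garlaschelli, D. Spectra of random graphs with discrete scale invariance. Preprint, 2025.

Decelle, A., Krzakala, F., Moore, C., and Zdeborová, L. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

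Feng, Q., Jin, J., Tian, Y., and Yan, T. Subgraph counting estimation for the β-model in sparse networks. arXiv:2607.05273, 2026.

Graham, B. S. An econometric model of network formation with degree heterogeneity. *Econometrica*, 2017.

Guionnet, A., Ko, J., Krzakala, F., and Zdeborová, L. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918, 2022.

Gulikers, L., Lelarge, M., and Massoulié, L. An impossibility result for reconstruction in the degree-corrected stochastic block model. arXiv:1511.00546, 2015.

Gulikers, L., Lelarge, M., and Massoulié, L. Non-backtracking spectrum of degree-corrected stochastic block models. *ITCS*, 2017.

Hopkins, S. B. and Steurer, D. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

Janson, S. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 1995.

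Jin, J., Ke, Z. T., and Luo, S. Optimal adaptivity of signed-polygon statistics for network testing. arXiv:1904.09532, 2019.

Lee, J., Heaukulani, C., Ghahramani, Z., James, L. F., and Choi, S. Bayesian inference on random simple graphs with power law degree distributions. *ICML*, 2017. arXiv:1702.08239.

Massoulié, L. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

Mossel, E., Neeman, J., and Sly, A. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

Mossel, E., Neeman, J., and Sly, A. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

Mossel, E., Sly, A., and Sohn, Y. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957, 2024.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

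Polyanskiy, Y. and Wu, Y. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.

Stegehuis, C., van der Hofstad, R., and van Leeuwaarden, J. S. H. Variational principle for scale-free network motifs. *Sci. Rep.*, 2019.

---

# Supplementary Material

## A. Proofs

We prove nine lemmas and then deduce the theorems. The first four lemmas give the impossibility bounds, and the others analyze the statistics of Section 5.

The letters $c,K$ denote positive constants that may change from line to line. They may depend on $\alpha,\beta,\gamma,R,\psi$ and the sequence $\lambda$. Error terms are uniform over nodes, cells and windows, and "w.h.p." means with probability tending to one. Put $\delta=m^{-1/3}$. The definitions give

$$\ell\asymp mC_n,\qquad \kappa^2\asymp nm^{1-\alpha},\qquad h\sim m^{-1/20},\qquad \varepsilon=O(m^{-1/2}).$$

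We record two facts about a single edge. Let $p_\pm=\sigma(t\pm\varepsilon)$. Since $\log v$ is 1-Lipschitz, every $p\in[p_-,p_+]$ satisfies

$$\frac{(p_+-p_-)^2}{4p(1-p)}\le e^{3\varepsilon}\varepsilon^2v(t).\tag{4}$$

The average $\bar p=(p_++p_-)/2$ has odds $e^t(\cosh\varepsilon+e^t)/(1+e^t\cosh\varepsilon)$. Hence, uniformly in $t\in\mathbb R$,

$$\log\frac{\bar p}{1-\bar p}=t+\frac{\varepsilon^2}2\chi(t)+O(\varepsilon^4).\tag{5}$$

Given the weights, $\mathbb P_1$ has independent edges with probabilities $\bar p$ evaluated at $t=x_i+x_j$.

The first lemma lets us bound sums over nodes by integrals.

**Lemma A.1.** *There is an event $\mathcal G$, determined by the weights and holding w.h.p., on which $\max_i|x_i-y_i|\le\delta$, $\max_i|y_i|=O(\log n)$, and*

$$\sum_i\varphi(x_i)\le(1+o(1))\,\kappa\int_{-\infty}^{T+h}\varphi(x)e^{-\alpha x}dx.\tag{6}$$

*The last bound is uniform over positive $\varphi$ for which $\log\varphi$ has a given Lipschitz constant.*

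*Proof.* The points $y_i$ have intensity

$$\kappa e^{-\alpha y}\big(1-\exp(-\sqrt\ell\,e^y)\big)\mathbf 1\{y\le T\}.\tag{7}$$

We have $x_i-y_i=-\frac12\log(L/\ell)$ and $\operatorname{Var}L\le C_n\ell=O(\ell^2/m)$, so Chebyshev's inequality gives the first claim. The second follows from $\mathbb P\{W_1<w\}=O(w^{1-\alpha})$.

Only $O(h^{-1}\log n)$ intervals $(a-h,a]$, with $a\in h\mathbb Z$ and $a\le T+h$, can now contain an $x_i$. Enlarge each by $\delta$ on both sides. Since $\kappa he^{-\alpha a}\ge hm/2$, Chernoff's bound shows that w.h.p. each enlarged interval contains at most $(1+o(1))\kappa he^{-\alpha a}$ of the $y_i$. This implies (6). ∎

The middle factor in (7) is $1-o(1)$ for $y\ge-T-1$, because $\sqrt\ell e^{-T}\asymp m$. In what follows, the matrix $B$ of Section 3.1 includes its diagonal, and $B_+=e^{3\varepsilon}B$.

**Lemma A.2.** *Let $f_i=e^{\alpha x_i/2}$. On $\mathcal G$, we have $Bf\le(1+o(1))(\lambda/\lambda_c)f$ entrywise, and*

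$$\|B\|\le(1+o(1))\lambda/\lambda_c,\qquad \operatorname{tr}B^3=O(\lambda^3),\qquad \operatorname{tr}B^4\le(8J_\alpha+o(1))\lambda^4T .$$

*Proof.* By (6),

$$(Bf)_i\le(1+o(1))\lambda\int v(x_i+x)e^{-\alpha x/2}dx=(1+o(1))\lambda f_i\int k.$$

The norm bound follows because $B$ is symmetric and nonnegative.

Applying (6) to each index bounds $\operatorname{tr}B^r$, for $r=3,4$, by $(1+o(1))\lambda^r$ times the integral of $k(x_1+x_2)\cdots k(x_r+x_1)$ over $(-\infty,T+h]^r$. For $r=3$, the integral over all of $\mathbb R^3$ is $\frac12(\int k)^3$. For $r=4$, use the coordinates $x_1$ and $t_j=x_j+x_{j+1}$, $j\le3$. The integral is then at most

$$\int(2T+2h+|t_1|)\,k(t_1)k(t_2)k(t_3)k(t_1-t_2+t_3)\,dt=8J_\alpha T+O(1),$$

by (2). ∎

Let $\mathcal L$ be the likelihood ratio of $\mathbb P_2$ to $\mathbb P_1$ for the pair $(W,X)$.

**Lemma A.3.** *If $\lambda^4T$ is bounded, then $\mathbb E_1[\mathcal L^2\mathbf 1_{\mathcal G}]\le\exp\{J_\alpha\lambda^4T+o(1)\}$.*

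*Proof.* Given the weights,

$$\mathcal L=\mathbb E_Z\prod_{i<j}\Big(1+Z_iZ_j\,\frac{(p_+-p_-)(X_{ij}-\bar p)}{2\bar p(1-\bar p)}\Big),$$

with $p_\pm,\bar p$ evaluated at $x_i+x_j$. Expand the product. Only edge sets with all degrees even survive the average over $Z$, and their terms are orthogonal under $\mathbb P_1$. Each such set is an edge-disjoint union of cycles. Thus (4) gives

$$\mathbb E_1[\mathcal L^2\mid W]\le\prod_{\text{cycles }\Gamma}\Big(1+\prod_{e\in\Gamma}(B_+)_e\Big)\le\exp\sum_{r\ge3}\frac{\operatorname{tr}B_+^r}{2r}.\tag{8}$$

Here $\lambda\to0$, and $\operatorname{tr}B_+^r\le\|B_+\|^{r-4}\operatorname{tr}B_+^4$ for $r\ge4$. By Lemma A.2, the terms with $r\ne4$ sum to $o(1)$, and the remaining term gives the claim. ∎

The next lemma hides the affine part of the distortion (5) in the weights.

**Lemma A.4.** *Let $c_0+c_1t$ be the projection of $\chi$ onto the affine functions in $L^2(\nu)$, and let $\phi_*=\chi-c_0-c_1t$. Then $\frac14\int\phi_*^2\nu=I_\alpha>0$. If $\lambda^2T\to u<\infty$, then*

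$$\limsup\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathcal T(I_\alpha u).$$

*Proof.* The mass of $\nu$ is $\pi\alpha/\sin\pi\alpha$. Under the normalized measure, $\sigma(t)$ has the $\mathrm{beta}(1-\alpha,1+\alpha)$ law. Therefore $\chi$ has mean $\alpha$ and variance $(1-\alpha^2)/3$. Differentiating in $\alpha$, once for this mean and twice for the logarithm of the mass, gives

$$\operatorname{Cov}(\chi,t)=-1,\qquad \operatorname{Var}t=\frac{\pi^2}{\sin^2\pi\alpha}-\frac1{\alpha^2}.$$

This proves the formula. It is positive because $\chi$ is not affine.

Put $\bar y=T-1/(1-\alpha)$, and define new weights $W_i'=\sqrt\ell e^{y_i'}$ by

$$y_i'=y_i+\tfrac12\varepsilon^2\{c_0+c_1(y_i+\bar y)\}.$$

The log density of $y_1$ is 1-Lipschitz on its support. On their common support, the log densities of $y_1$ and $y_1'$ therefore differ by $O(\varepsilon^2(\log n+|y|))$. The rest of either support has mass $O(\varepsilon^2(m/n)\log n)$. Since $\log W_1$ has uniformly exponential tails, the squared Hellinger distance between the laws of the vectors $W$ and $W'$ is

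$$O(n\varepsilon^4\log^2n+m\varepsilon^2\log n)=O\big((m^{\alpha-1}+e^{-\alpha T})\log^2n\big)=o(1).$$

We may thus replace $\mathbb P_0$ by the unscaled graph with weights $W'$.

The sum $\sum_iW_i(T-y_i)$ has mean $(1+o(1))\ell/(1-\alpha)$ and variance $O(\ell^2/m)$. Hence $\sum_iW_iy_i/L=\bar y+o_{\mathbb P}(1)$, and

$$\log(L'/L)=\tfrac12\varepsilon^2\{c_0+2c_1\bar y+o_{\mathbb P}(1)\}.$$

It follows that, uniformly in $i,j$, the new log odds are

$$x_i'+x_j'=x_i+x_j+\tfrac12\varepsilon^2\{c_0+c_1(x_i+x_j)+o_{\mathbb P}(1)\}.$$

Given $W$, we are now comparing two product Bernoulli laws. By (5), their log odds differ by $\Delta_{ij}=\frac12\varepsilon^2\{\phi_*(x_i+x_j)+o_{\mathbb P}(1)\}$, which tends to zero uniformly on $\mathcal G$. For fixed $\eta>0$, the function $\varphi=v(\phi_*^2+\eta)$ has a Lipschitz logarithm. Two applications of (6) give

$$\sum_{i<j}\varphi(x_i+x_j)\le\frac{1+o(1)}2\kappa^2\int\varphi(t)e^{-\alpha t}(2T+2h-t)_+dt\sim\kappa^2T\int(\phi_*^2+\eta)\nu .$$

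Letting $\eta\downarrow0$, we obtain $V:=\sum_{i<j}v(x_i+x_j)\Delta_{ij}^2\le I_\alpha u+o_{\mathbb P}(1)$.

The conditional log likelihood ratio is $\sum\Delta_{ij}(X_{ij}-\mathbb EX_{ij})-V/2+o(1)$. Lindeberg's theorem, along subsequences on which $V$ converges, shows that the conditional total variation distance is $\mathcal T(V)+o(1)$. Averaging over $W$ finishes the proof. ∎

We turn to the statistics, beginning with the accuracy of the cells.

**Lemma A.5.** *Under each of the three laws, the following hold w.h.p. for the nodes outside $\mathcal R$.*

1. *If $\max(x_i,\hat x_i)\ge-T-1$, then $|\hat x_i-x_i|=O(\delta)$.*
2. *Every subinterval of length $l$ of a cell $a$ contains $\kappa e^{-\alpha a}(l+o(h))$ of the $\hat x_i$. Under $\mathbb P_2$, the corresponding labels sum to $O(\delta\kappa e^{-\alpha a})$.*
3. *There is a random function $F$ on $[-T,T]$, with derivatives of each fixed positive order bounded by constants, such that $x_i=F(\hat x_i)+O(n^{-c}\kappa^{-1/2})$ whenever $\gamma T\le\hat x_i\le T$.*

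*Proof.* On $[-T-3,T+3]$, formula (7) gives

$$\Lambda(x)\asymp\Lambda'(x)\asymp\kappa e^{\alpha x}/\log n\ge cm/\log n .$$

For the upper bounds, use $\Lambda'\le\Lambda$ and $\int\sigma(t)e^{-\alpha t}dt<\infty$. For the lower bounds, keep only those $y\in[-T,T]$ with $|x+y|\le4$.

Let $\tilde\Lambda(x)=\sum_{j\in\mathcal R}\sigma(x+x_j)$. Apply Bernstein's inequality to the sums of $\sigma(x+y_j)$ and of $v(x+y_j)$ on a grid of mesh $\delta$. Since $\log\sigma$ and $\log v$ are Lipschitz, w.h.p. both $\tilde\Lambda/\Lambda$ and $\tilde\Lambda'/\Lambda'$ equal $1+O(\delta)$ throughout the interval.

Under all three laws, the edges at a single node are independent given the weights. Their means are $(1+O(\varepsilon^2))\sigma(x_i+x_j)$. So w.h.p., for all $i\notin\mathcal R$,

$$|D_i-\tilde\Lambda(x_i)|\le K\Big(\varepsilon^2\tilde\Lambda(x_i)+\sqrt{\tilde\Lambda(x_i)\log n}+\log n\Big).\tag{9}$$

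As $(\log\Lambda)'\asymp1$, this proves part 1 when $x_i\ge-T-2$. By monotonicity, it also gives $\hat x_i<-T-1$ when $x_i<-T-2$.

For part 2, divide $[-T-1,T]$ into grid intervals of length $\asymp\delta$, and write $M=\kappa e^{-\alpha a}\ge\delta^{-3}$. W.h.p., in every grid interval near $a$, the number of $y_i$ and the sum of their labels are within $O(\sqrt{\delta M}\log n)$ of their means. The label sum has mean zero. Across one cell these errors total $O(h\delta M\log n)=O(\delta M)$. By part 1, passing from $y_i$ to $\hat x_i$ and to arbitrary endpoints affects only $O(\delta M)$ nodes. The means of the counts are given by (7).

For part 3, take $F=(\log\tilde\Lambda)^{-1}\circ\log\Lambda$. The bounds $|\sigma^{(j)}|\le K_j\sigma$ show that both logarithms have bounded derivatives of every positive order. Their first derivatives are bounded below, so $F$ has bounded derivatives too. Finally, $\tilde\Lambda(F(\hat x_i))=D_i$, and (9) gives

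$$|F(\hat x_i)-x_i|=O(\varepsilon^2+\kappa^{-1/2}e^{-\alpha\gamma T/2}\log n).\qquad∎$$

Let $\mathcal F$ be generated by the weights, the edges meeting $\mathcal R$, and, under $\mathbb P_2$, the labels. Given $\mathcal F$, the cells are fixed and the remaining edges are independent. In Lemmas A.6–A.9 we condition on $\mathcal F$ and work on the events of Lemmas A.1 and A.5. In particular,

$$N_a\sim\kappa he^{-\alpha a}\ge hm.$$

**Lemma A.6.** *Suppose that $\lambda\ge1/\log n$. For heavy $a$ and light $b$ in one window, $Y_{ab}=M_{ab}+\Pi_a\xi_{ab}$. Here $\xi_{ab}$ has independent centered entries of variance $(1+O(n^{-c}))\varepsilon^2v(a+b)$, and $M_{ab}$ is $\mathcal F$-measurable. Under $\mathbb P_2$,*

$$(M_{ab})_{ij}=\varepsilon^2v(a+b)\{Z_iZ_j+O(n^{-c})\}.$$

*Under $\mathbb P_0$ and $\mathbb P_1$, the same holds with $Z_iZ_j$ replaced by zero.*

*Proof.* Take $\xi_{ab}$ to be $\varepsilon$ times the centered block of $X$. The variance claim follows from Lemma A.5(1).

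Write $t_i=(a-\hat x_i)/h$ and $\mathbf p_i=(1,t_i,\dots,t_i^q)^\top$. The entries of $I-\Pi_a$ are $N_a^{-1}\mathbf p_i^\top H^{-1}\mathbf p_{i'}$, where $H=N_a^{-1}\sum\mathbf p_i\mathbf p_i^\top$. By Lemma A.5(2), $H$ converges to the Gram matrix of the monomials on $[0,1]$, which is invertible. Hence $\Pi_a$ has bounded norm on $\ell^\infty$. The same part of that lemma and summation by parts give $N_a^{-1}\sum Z_i\mathbf p_i=O(\delta/h)$. Thus $\Pi_aZ=Z+O(\delta/h)$ entrywise on $V_a$.

Under $\mathbb P_2$,

$$\mathbb EX_{ij}=\sigma(x_i+x_j)+\varepsilon v(a+b)Z_iZ_j+O(\varepsilon h).$$

Under the other laws the middle term is absent. Fix $j$. By Lemma A.5(3) and Taylor's theorem, the first term equals a polynomial of degree at most $q$ in $\hat x_i$, up to an error

$$O(h^{q+1}+n^{-c}\kappa^{-1/2})=O(n^{-c/2}\varepsilon).$$

Applying $\varepsilon\Pi_a$ removes the polynomial and gives the result. ∎

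On the cells of a window, define the symmetric matrix

$$Q_{ab}=\varepsilon^2v(a+b)\sqrt{N_aN_b}=(1+o(1))\lambda h\,k(a+b)\tag{10}$$

for cells of opposite types, and $Q_{ab}=0$ otherwise. For a set $E$ of steps between cells, write $Q(E)=\prod_{e\in E}Q_e$.

We expand products of the $Y$'s along a path or cycle by choosing the mean or the noise at each step. A maximal stretch of noise steps is a *run*, and a maximal stretch of mean steps is a *gap*. For $s=O(\log n)$ distinct noise blocks with nominal variances $\varepsilon^2v_1,\dots,\varepsilon^2v_s$, and fixed matrices $H_j$, orthogonality of the monomials gives

$$\mathbb E\big[\operatorname{tr}(\xi_1H_1\cdots\xi_sH_s)^2\big]=(1+o(1))\prod_{j\le s}\varepsilon^2v_j\|H_j\|_F^2 .\tag{11}$$

We use this through two bounds, each valid up to a factor $1+O(n^{-c})$ per step.

- **Runs.** Consecutive noise blocks are separated by an identity or a projection, whose squared Frobenius norm is at most the size of the cell. A run $E$ from $b$ to $b'$ therefore contributes at most $Q(E)/\sqrt{N_bN_{b'}}$ to (11).
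- **Gaps.** The product along a gap $E$ from $b$ to $b'$ has entries bounded in absolute value by $Q(E)/\sqrt{N_bN_{b'}}$. Its squared Frobenius norm is at most $Q(E)^2$, and one of its rows has squared norm at most $Q(E)^2/N_b$.

Projections at the ends of a run can only reduce these norms.

**Lemma A.7.** *Let $\lambda\to\lambda_\infty>\lambda_c$, and take $R$ large enough. Then the Perron eigenvalue $\rho$ of $Q$ is at least $1+c$. Let $r$ be the least even integer with $\rho^r\ge n^2$, and put $\mu=h\rho^r/N_a$. Under $\mathbb P_2$, for $i\in V_a$ and $j\in V_{a'}$ in distinct heavy cells,*

$$Z_iZ_j\,\mathbb EG_{ij}\ge c\mu,\qquad \mathbb EG_{ij}^2\le K\mu^2 .$$

*Proof.* Testing $Q$ on the constant vector gives

$$\rho\ge\lambda\int k(t)(1-|t|/R)_+dt-o(1),$$

which exceeds $1+c$ for large $R$, by (2). Thus $r=O(\log n)$.

There are $\asymp1/h$ cells of each type, and the nonzero entries of $Q$ are $\asymp h$. The entries of its Perron vector are therefore comparable to each other. Comparing a column of $Q$ with that vector gives, for all $s\ge1$,

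$$(Q^s)_{bb'}\asymp h\rho^s\quad\text{whenever parity allows a walk from }b\text{ to }b'.\tag{12}$$

By (12), the walks of length $r$ from $a$ to $a'$ that repeat a cell have total weight $O(r^2h^2\rho^r)=o(h\rho^r)$. Along a path $\Gamma$ through distinct cells, the blocks are independent and the interior labels cancel. Lemma A.6 then gives

$$Z_iZ_j\mathbb EG_{ij}\sim(N_aN_{a'})^{-1/2}\sum_\Gamma Q(\Gamma)\asymp\mu.$$

For the second moment, write $N=N_a$. Every cell in the window has at least $cN$ nodes. Expand $G_{ij}$ into terms indexed by a path $\Gamma$ and its set $E$ of noise steps. Terms with different $E$ are orthogonal.

The number $g$ of gaps is determined by $E$. Indeed, either $E=\Gamma$ and $g=0$, or $g-1$ is the number of components of $E$ that avoid $a$ and $a'$. In (11), each run supplies a factor $K/N$, and so does each endpoint of $\Gamma$ that lies in a gap. There are $g+1$ such factors. Hence one term has second moment at most

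$$(K/N)^{g+1}Q(E)\,Q(\Gamma\setminus E)^2 .\tag{13}$$

For $E=\varnothing$, this bound follows directly from the entrywise bound on gaps.

Fix $E$ with $g\ge1$. To complete it to a path, choose the order and orientation of its $g-1$ interior runs, then the lengths of the gaps, and then the gaps themselves. By (12),

$$\sum_{\Gamma\supset E}Q(\Gamma\setminus E)\le(2r^2)^{g-1}(Kh)^g\rho^{r-|E|}.\tag{14}$$

Runs of length $s\ge0$ from a given endpoint have total weight at most $K\rho^s$. Interior runs of length $s$ have total weight at most $K\rho^s/h$. Since $\sum_s\rho^{-s}\le K$,

$$\sum_{E\text{ with }g\text{ gaps}}Q(E)\rho^{-2|E|}\le K(K/h)^{g-1}.\tag{15}$$

Apply the triangle inequality in $L^2$ for each fixed $E$, and combine (13)–(15). The terms with $g\ge1$ contribute at most

$$K\mu^2\sum_{g\ge1}(Kr^4h/N)^{g-1}=O(\mu^2).$$

Those with $g=0$ contribute at most $K(Q^r)_{aa'}/N=O(\mu)$, and $\mu\ge1$ for large $n$. ∎

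The same expansion gives the limit law of the cycle statistic.

**Lemma A.8.** *Suppose that $\lambda^4T\ge c$. There are constants $J_{\alpha,R}>0$, tending to $J_\alpha$ as $R\to\infty$, such that with $s^2=(1-\gamma)J_{\alpha,R}\lambda^4T$,*

$$S_{\rm cyc}=(\iota+o(1))s^2+s\,\mathcal N_n,\qquad \mathcal N_n\Rightarrow N(0,1).$$

*Here $\iota=1$ under $\mathbb P_2$, and $\iota=0$ under $\mathbb P_0$ and $\mathbb P_1$.*

*Proof.* By (10), the four-cycles $\Gamma$ of cells in one window satisfy $\sum Q(\Gamma)\sim\lambda^4RJ_{\alpha,R}$, where

$$J_{\alpha,R}=\frac1{4R}\int_{[0,R]^4}k(t_1-t_2)k(t_3-t_2)k(t_3-t_4)k(t_1-t_4)\,dt .$$

Dominated convergence and (2) give $J_{\alpha,R}\to J_\alpha$. The number of windows is asymptotic to $(1-\gamma)T/R$. We separate three kinds of terms.

The terms with four mean steps sum to $(\iota+o(1))s^2$, by Lemma A.6.

A term with both kinds of steps contains a run with endpoints, so its second moment is $O(1/(hm))$. There are $O(Th^{-4})$ such terms. Their sum has $L^2$ norm $O(Th^{-9/2}m^{-1/2})=o(1)$.

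The terms with four noise steps are centered and orthogonal. Since $\|\Pi_a\|_F^2=N_a-q-1$, formula (11) gives each of them variance $(1+o(1))Q(\Gamma)$. Their sums over different windows are independent and have asymptotically equal variances.

We now use hypercontractivity (O'Donnell, 2014, Ch. 10): a polynomial $f$ of degree at most four in independent Bernoulli variables with parameters in $[c,1-c]$ satisfies $\mathbb Ef^4\le K(c)(\mathbb Ef^2)^2$. This applies in each window. The number of windows diverges, so Lyapunov's theorem completes the proof. ∎

The last lemma treats the switch statistic.

**Lemma A.9.** *Let $\iota=0$ under $\mathbb P_0$ and $\iota=1$ under $\mathbb P_1$. Then*

$$\frac{S_{\rm sw}}{\sqrt T}=\frac{\iota\lambda\sqrt T}2\Big(\int\psi''\chi+o(1)\Big)+\Big(\int\frac{(\psi'')^2}{\nu}\Big)^{1/2}\mathcal N_n,\qquad \mathcal N_n\Rightarrow N(0,1).$$

*Proof.* Let $P_+$ and $P_-$ be the probabilities of the two patterns in (3). Their product is the product of the four edge variances, so $\sqrt{P_+P_-}=(1+O(h))\bar v_{ab}$. The quantity $\Delta=\log(P_+/P_-)$ is the alternating sum of the four log odds. It vanishes under $\mathbb P_0$. Under $\mathbb P_1$, formula (5) gives

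$$\Delta=\frac{\varepsilon^2}2\int_{x_i}^{x_{i'}}\!\!\int_{x_j}^{x_{j'}}\chi''(x+y)\,dy\,dx+O(\varepsilon^4)=\frac{\varepsilon^2d^2}2\{\chi''(a+b)+o(1)\}.$$

The mean of (3) is $2\sqrt{P_+P_-}\sinh(\Delta/2)$. Summing over cells and integrating by parts gives the stated mean.

Expand (3) in the centered edge variables. The linear coefficient of $X_{ij}$ is

$$\frac{P_+}{\mathbb EX_{ij}}+\frac{P_-}{1-\mathbb EX_{ij}}=(1+O(h))\frac{\bar v_{ab}}{v(a+b)}.$$

The other three coefficients have the same form at their own cells, with a minus sign for $X_{ij'}$ and $X_{i'j}$. Collecting the four positions in which an edge can occur produces a mixed second difference of $\omega(a)\psi(a+b)$. An edge between $V_a$ and $V_b$, with $a>0>b$, therefore has linear coefficient

$$\frac{\kappa h^2}{N_aN_b\,v(a+b)}\Big\{\omega(a)\psi''(a+b)+\omega'(a)\psi'(a+b)+O(d+h/d^2)\Big\}$$

in $S_{\rm sw}$. It vanishes unless $|a+b|\le R+1$. These coefficients are $O(1/\kappa)$, and the linear part has variance $(1+o(1))T\int(\psi'')^2/\nu$. Lindeberg's theorem applies.

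Every monomial of degree at least two involves at least three nodes, including one from each side. For a given choice of edge positions, these monomials are orthogonal, and their coefficients in $\Theta_{ab}$ are at most a constant divided by their number. The nonlinear part of $\Theta_{ab}$ thus has variance $O((\kappa^2h^2\cdot hm)^{-1})$. Summing over $O(T/h^2)$ pairs of cells, the nonlinear part of $S_{\rm sw}$ has $L^2$ norm $O(Td^{-2}h^{-3/2}m^{-1/2})=o(1)$. ∎

We now drop the conditioning on $\mathcal F$. The estimates above were uniform on events holding w.h.p., so the limit laws also hold unconditionally.

**Proof of Theorem 3.1.** *Part 1.* Condition on weights in $\mathcal G$, and fix distinct nodes $i_0,j_0$. We replace the observations $X_{ij}$, one at a time, by observations that reveal $Z_iZ_j$ with probability $(B_+)_{ij}$ and otherwise reveal nothing. We claim that no replacement decreases the second moment of the posterior mean of $Z_{i_0}Z_{j_0}$.

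Condition on all observations except the one being replaced, and let $\theta$ be the conditional probability that $Z_iZ_j=1$. For either kind of observation, the posterior mean of $Z_{i_0}Z_{j_0}$ is the same affine function of the updated value of $\theta$. For the replacement, that updated value has variance $(B_+)_{ij}\theta(1-\theta)$. For $X_{ij}$, its variance is

$$\frac{\theta^2(1-\theta)^2(p_+-p_-)^2}{p(1-p)},\qquad p=\theta p_++(1-\theta)p_- .$$

This is no larger, by (4), which proves the claim.

After all replacements, the posterior mean is $\pm1$ if revealed edges connect $i_0$ to $j_0$, and zero otherwise. Therefore

$$\mathbb E\big[\mathbb E[Z_{i_0}Z_{j_0}\mid X,W]^2\mid W\big]\le\sum_{s\ge1}(B_+^s)_{i_0j_0}.$$

Since $k$ is bounded, $B_{ij}\le K\varepsilon^2f_if_j$. Lemma A.2 and $\lambda_\infty<\lambda_c$ bound the series by $K\varepsilon^2e^{\alpha T}=O(1/m)$. Expanding the squared overlap gives

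$$\mathbb E[\operatorname{ov}(\hat Z)^2\mid W]\le|\mathcal H|^{-1}+O(m^{-1/2}).$$

As $|\mathcal H|\ge cm$ w.h.p., part 1 follows.

*Part 2.* Use the window at level $\tau=\log(w_n/\sqrt\ell)$, with $\gamma$ small and $R$ large. Let $\hat{\mathcal H}$ be the union of the sets $V_a$ over cells contained in $(\tau-\log2,\tau]$. Lemma A.5 and (7) give $|\hat{\mathcal H}\triangle\mathcal H|=o(|\mathcal H|)$ w.h.p.

For $i,j\in\hat{\mathcal H}$, let $\varphi_{ij}$ be $G_{ij}/\mu$ clipped to $[-K',K']$. Set $\varphi_{ij}=0$ if the nodes share a cell or the statistic is undefined. Clipping changes a number $t$ by at most $t^2/K'$. For a large constant $K'$, Lemma A.7 therefore gives

$$\mathbb E\Big[|\hat{\mathcal H}|^{-2}\sum_{i,j\in\hat{\mathcal H}}Z_iZ_j\varphi_{ij}\Big]\ge c-o(1).$$

Both $\hat{\mathcal H}$ and $\varphi$ are functions of $X$. By the Cauchy–Schwarz inequality,

$$\liminf\ \mathbb E\Big[|\hat{\mathcal H}|^{-2}\sum_{i,j\in\hat{\mathcal H}}\mathbb E[Z_iZ_j\mid X]^2\Big]>0 .$$

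This expectation is the mean squared overlap of a posterior draw on $\hat{\mathcal H}$. Replacing $\hat{\mathcal H}$ by $\mathcal H$ changes it by $o(1)$, and $\operatorname{ov}\ge\operatorname{ov}^2$. ∎

**Proof of Theorem 3.2.** For $u=0$, Lemma A.3 gives $\mathcal L\to1$ in $L^1(\mathbb P_1)$. For $u>0$, Lemma A.8 applied to the event $\{S_{\rm cyc}>s^2/2\}$ gives

$$\liminf\mathrm{TV}(\mathbb P_1,\mathbb P_2)\ge\mathcal T(s_0^2),\qquad s_0^2=(1-\gamma)J_{\alpha,R}u.$$

Letting $\gamma\downarrow0$ and $R\to\infty$ proves the lower bound, including the case $u=\infty$.

For the upper bound, let $0<u<\infty$ and $\varphi(t)=\min\{e^{t-s_0^2/2},K'\}$. Then

$$\mathbb E_1\big[(\mathcal L\mathbf 1_{\mathcal G}-\varphi(S_{\rm cyc}))^2\big]=\mathbb E_1[\mathcal L^2\mathbf 1_{\mathcal G}]-2\,\mathbb E_2\varphi(S_{\rm cyc})+\mathbb E_1\varphi(S_{\rm cyc})^2+o(1).$$

Let $n\to\infty$ and then $K'\to\infty$. By Lemmas A.3 and A.8, the upper limit of the right side is at most $e^{J_\alpha u}-e^{s_0^2}$.

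For a standard normal $\mathcal N$, we have $\frac12\mathbb E|e^{s_0\mathcal N-s_0^2/2}-1|=\mathcal T(s_0^2)$. Revealing the weights cannot decrease total variation, so

$$\limsup\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\limsup\tfrac12\mathbb E_1|\mathcal L-1|\le\mathcal T(s_0^2)+\tfrac12\big(e^{J_\alpha u}-e^{s_0^2}\big)^{1/2}.$$

Again let $\gamma\downarrow0$ and $R\to\infty$. ∎

**Proof of Theorem 3.3.** Write $\phi=\psi''/\nu$, and suppose that $\int\phi\chi\nu>0$. By Lemma A.9, a threshold test based on $S_{\rm sw}$ gives

$$\liminf\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge\mathcal T\Big(u\,\frac{(\int\phi\chi\nu)^2}{4\int\phi^2\nu}\Big).$$

As $\psi$ and $R$ vary, $\phi$ ranges over the smooth compactly supported functions orthogonal to $1$ and $t$ in $L^2(\nu)$. These are dense in $\{1,t\}^\perp$: approximate by a smooth compactly supported function, and correct its two moments with two fixed bump functions. Letting $\phi\to\phi_*$ yields the lower bound $\mathcal T(I_\alpha u)$. Together with Lemma A.4, this proves the claim for $\mathbb P_1$.

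If $u<\infty$, then $\lambda^4T\to0$. Theorem 3.2 gives $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\to0$, and the claim for $\mathbb P_2$ follows.

If $u=\infty$, it suffices to consider subsequences on which $\lambda^4T$ either diverges or stays bounded. In the first case, Lemma A.8 separates $\mathbb P_0$ from $\mathbb P_2$. In the second, we have just found events $\mathcal A_n$ with $\mathbb P_0(\mathcal A_n)\to1$ and $\mathbb P_1(\mathcal A_n)\to0$. Lemma A.3 gives

$$\mathbb P_2(\mathcal A_n)\le\big(\mathbb E_1[\mathcal L^2\mathbf 1_{\mathcal G}]\,\mathbb P_1(\mathcal A_n)\big)^{1/2}+\mathbb P(\mathcal G^c)\to0 .$$

In both cases $\mathrm{TV}(\mathbb P_0,\mathbb P_2)\to1$. ∎
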